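\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{ex}[dfn]{Example}
\newcommand{\Nom}{\mathbf{Nom}}
\newcommand{\dia}{\diamondsuit}
\newcommand{\D}{\mathcal{D}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\cell}[1]{\langle #1\rangle}
\newcommand{\rl}[3]{\frac{#1}{#2}\,#3}

\title{Terminating Tableau Calculi for\\ Two-Dimensional Hybrid Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishimura gave tableau calculi for hybrid product logic (HPL) and hybrid dependent product logic (HdPL), and left open how to make them terminate. We construct cut-free calculi with a loop check that are sound, complete, and terminating under every fair strategy. They cover every class of frames given by finitely many conjunctive dependencies of the second dimension on the first, including product and decreasing frames. The existential operator may be used in either one of the two dimensions, and for HdPL in both. Satisfiability in HdPL is \textsc{NExpTime}-complete, and \textsc{2ExpTime}-complete with the existential operator of the first dimension. Over product, decreasing or increasing frames it is decidable but nonelementary with at most one existential operator, and undecidable with both. Three-dimensional HdPL is undecidable.
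\end{abstract}

\section{Introduction}

A nominal is an atomic formula that names a world, and the operator $@_i$ moves the evaluation to the world named $i$. Adding these devices to modal logic gives hybrid logic. In two dimensions a world is a pair, and each coordinate has its own nominals and its own modality.

Suppose that the first coordinate is a day, the second is a city, and $\dia_2$ follows a direct flight. Then $@_i@_a\dia_2b$ says that on day $i$ there is a flight from $a$ to $b$. If the timetable never changes, we are in \emph{hybrid product logic} (HPL). If it may vary from day to day, we are in \emph{hybrid dependent product logic} (HdPL). If flights can be cancelled but never added, the frame is called \emph{decreasing}.

Sano \cite{sano} axiomatized these logics, and Nishimura \cite{nishimura} gave them cut-free internalized tableau calculi. Nishimura exhibited an infinite branch for HPL. He left open whether HPL is decidable, whether the calculus for HdPL terminates, and whether termination is possible with just one of the existential operators $E_1,E_2$ (``somewhere along this dimension''). He also suggested a loop check based on twins, and the addition of rules for further dependencies between the dimensions.

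In this paper we answer these questions. Our main result (Theorem \ref{main}) is a sound, complete and terminating cut-free calculus for \emph{every} finite set of dependencies in the sense of Definition \ref{defdep}. It applies to formulae that use the existential operator and its dual in at most one dimension. For HdPL this restriction is unnecessary. Without existential operators, all these logics have the finite model property (Proposition \ref{fmp}). For the standard classes of frames, satisfiability has the following complexity.

\begin{center}\small
\begin{tabular}{l|l|l}
operators added & all frames (HdPL) & product, decreasing, increasing\\ \hline
none, or $E_2$ & \textsc{NExpTime}-complete & decidable, nonelementary\\
$E_1$ & \textsc{2ExpTime}-complete & decidable, nonelementary\\
$E_1$ and $E_2$ & \textsc{2ExpTime}-complete & undecidable
\end{tabular}
\end{center}

Thus the calculus terminates in every decidable case of the table.

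Loop checks for one-dimensional hybrid tableaux are well understood, and we take urfathers and the idea of twins from Bolander and Blackburn \cite{bb}. In two dimensions, new columns call for new rows and conversely, so a branch can be infinite although all its accessibility paths are short. With $E_1$ there may also be no finite model into which a loop could be folded.

The closest decidability results concern products without nominals. Gabbay and Shehtman \cite{gs} proved $\mathbf K\times\mathbf K$ decidable (see also \cite{mm}), and G\"oller, Jung and Lohrey \cite{gjl} proved it nonelementary. Wolter \cite{wolter} proved the product of converse PDL and $\mathbf K$ decidable, which covers a universal modality in one dimension. Our model construction adapts the quasimodel method of \cite{wolter,gkwz}, in which one dimension is described by trees of bounded depth whose nodes are duplicated. HdPL is related to modal description logics and monodic logics with constant domains. For these, see the tableau algorithm of \cite{lswz} and the complexity results of \cite{alt,ahkmw}; those languages have no names for worlds of the first dimension. We add nominals in both dimensions, arbitrary finite sets of dependencies, and the fact that a finite description of a model always appears on an infinite fair branch of the cut-free calculus.

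Section \ref{secsem} gives the semantics and Section \ref{sectab} the calculus. Sections \ref{secsound}, \ref{secterm} and \ref{seccomp} prove soundness, termination and completeness. Section \ref{seccx} establishes the table and treats three dimensions.

\section{Kripke Semantics}\label{secsem}

We use negation normal form. General negation, $\top$, $\to$ and $\leftrightarrow$ are abbreviations, with $@_n$ being its own dual.

\begin{dfn}
Let $\Nom_1=\{i,j,\dots\}$ and $\Nom_2=\{a,b,\dots\}$ be disjoint countably infinite sets of nominals. The \emph{formulae} are given by
\[
\varphi::=p\mid\neg p\mid n\mid\neg n\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid @_n\varphi\mid\dia_k\varphi\mid\square_k\varphi\mid E_k\varphi\mid A_k\varphi,
\]
where $p$ is a propositional variable, $n$ a nominal and $k\in\{1,2\}$. Dimension $k$ is \emph{local} for $\varphi$ if neither $E_k$ nor $A_k$ occurs in $\varphi$. We write $\md_k(\varphi)$ for the nesting depth of $\dia_k$ and $\square_k$ in $\varphi$.
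\end{dfn}

In the language of HPL and HdPL, both dimensions are local.

\begin{dfn}
A \emph{(d-product) frame} consists of non-empty sets $W_1$ of \emph{columns} and $W_2$ of \emph{rows}, a binary relation $R_1$ on $W_1$, and a binary relation $R_2(x)$ on $W_2$ for each $x\in W_1$. Columns and rows are \emph{points}, and pairs $w=(w_1,w_2)\in W_1\times W_2$ are \emph{cells}. The \emph{$1$-edges} are $(x,y)\to_1(x',y)$ for $xR_1x'$, and the \emph{$2$-edges} are $(x,y)\to_2(x,y')$ for $yR_2(x)y'$. We write $w\equiv_kw'$ if $w$ and $w'$ differ at most in coordinate $k$.

A \emph{model} assigns a set of cells to each variable and a point $n^V\in W_k$ to each $n\in\Nom_k$. Such an $n$ is true at $w$ iff $w_k=n^V$. The formula $@_n\psi$ is true at $w$ iff $\psi$ is true at the cell obtained by replacing $w_k$ with $n^V$. The operators $\dia_k,\square_k$ are the diamond and box of $\to_k$, and $E_k,A_k$ are those of $\equiv_k$.
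\end{dfn}

\begin{dfn}\label{defdep}
A \emph{dependency} is a triple $(\Phi,x,x')$, where $\Phi$ is a finite, possibly empty, conjunction of atoms $zR_1z'$ in first-order variables, and $x,x'$ are variables. A frame satisfies it if $R_2(x)\subseteq R_2(x')$ under every assignment of columns that makes $\Phi$ true. For a finite set $\D$ of dependencies, a \emph{$\D$-frame} is a frame satisfying all of them. A formula is \emph{$\D$-satisfiable} if it is true at some cell of a model on a $\D$-frame.
\end{dfn}

HdPL corresponds to $\D=\emptyset$. The \emph{product}, \emph{decreasing} and \emph{increasing} frames are given by $(\top,x,x')$, $(x'R_1x,x,x')$ and $(xR_1x',x,x')$, respectively. Another dependency says that columns with a common predecessor carry the same relation. Frames are countable in \cite{nishimura}; by the L\"owenheim--Skolem theorem this does not affect satisfiability.

\section{Internalized Tableau}\label{sectab}

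Fix a finite set $\D$ of dependencies and a formula $\varphi$ to be tested for satisfiability. The \emph{root formula} is $@_{i_0}@_{a_0}\varphi$, where $i_0,a_0$ do not occur in $\varphi$. Its nominals are called \emph{names}, and $N_k$ is the set of names in $\Nom_k$. Let $\Sigma$ consist of the names and the subformulae of $\varphi$, and let $d=\max(1,\md_1(\varphi),\md_2(\varphi))$.

\subsection{Rules}

A branch contains \emph{cell formulae} $@_i@_a\psi$ with \emph{body} $\psi\in\Sigma$, and \emph{accessibility formulae} $(@_i\dia_1j)^*$ and $(@_i@_a\dia_2b)^*$. The star keeps the two kinds apart. The displayed nominals $i,j,a,b$ are the \emph{indices} of these formulae. The rules are in Figure \ref{figrules}. They follow those of \cite{nishimura}, apart from the treatment of equality, the propagation of $A_k\psi$, and the general rule $[\Phi]$.

\begin{figure}[t]\small
\begin{gather*}
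\rl{@_i@_a(\psi\land\chi)}{@_i@_a\psi,\ @_i@_a\chi}{[\land]}\qquad
\rl{@_i@_a(\psi\lor\chi)}{@_i@_a\psi\mid @_i@_a\chi}{[\lor]}\\[4pt]
\rl{@_i@_a@_j\psi}{@_j@_a\psi}{[@_1]}\quad
\rl{@_i@_a@_b\psi}{@_i@_b\psi}{[@_2]}\quad
\rl{@_i@_aE_1\psi}{@_j@_a\psi}{[E_1]}\quad
\rl{@_i@_aE_2\psi}{@_i@_b\psi}{[E_2]}\\[4pt]
\rl{@_i@_a\dia_1\psi}{(@_i\dia_1j)^*,\ @_j@_a\psi}{[\dia_1]}\qquad
\rl{@_i@_a\dia_2\psi}{(@_i@_a\dia_2b)^*,\ @_i@_b\psi}{[\dia_2]}\\[4pt]
\rl{@_i@_a\square_1\psi,\ (@_i\dia_1j)^*}{@_j@_a\psi}{[\square_1]}\qquad
\rl{@_i@_a\square_2\psi,\ (@_i@_a\dia_2b)^*}{@_i@_b\psi}{[\square_2]}\\[4pt]
\rl{@_i@_aA_1\psi}{@_j@_a\psi,\ @_j@_aA_1\psi}{[A_1]}\qquad
\rl{@_i@_aA_2\psi}{@_i@_b\psi,\ @_i@_bA_2\psi}{[A_2]}\\[4pt]
\rl{}{@_j@_{a_0}j}{[\mathit{Ref}_1]}\quad
\rl{}{@_{i_0}@_bb}{[\mathit{Ref}_2]}\quad
\rl{@_i@_aj,\ F}{F[j/i]}{[\mathit{Id}_1]}\quad
\rl{@_i@_ab,\ F}{F[b/a]}{[\mathit{Id}_2]}\\[4pt]
\rl{(@_{\theta z}\dia_1\theta z')^*\text{ for all }zR_1z'\text{ in }\Phi,\quad(@_{\theta x}@_a\dia_2b)^*}{(@_{\theta x'}@_a\dia_2b)^*}{[\Phi]}
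\end{gather*}
The rules $[\dia_k]$ and $[E_k]$ are used once per premise, with $j$ or $b$ fresh. In $[A_k]$ the nominal $j$ or $b$ already occurs on the branch, and in $[\mathit{Ref}_k]$ it is a name. $F[n/m]$ is any result of replacing one occurrence of $m$ as an index of $F$ by $n$. In $[\Phi]$ we have $(\Phi,x,x')\in\D$, and $\theta$ maps variables to members of $\Nom_1$ on the branch.
\caption{The rules for $\D$-frames.}\label{figrules}
\end{figure}

\begin{dfn}
A \emph{tableau for $\varphi$} is a tree grown from the root formula by the rules. A branch is \emph{closed} if it contains $@_i@_a\neg i$, or $@_i@_a\neg a$, or both $@_i@_ap$ and $@_i@_a\neg p$. Otherwise it is \emph{open}. A branch is stopped as soon as it is closed, and a tableau is \emph{closed} if all its branches are.

A branch is \emph{saturated} if $[\dia_k]$ and $[E_k]$ have been applied to all their premises on it, and it contains the conclusions of every other applicable rule instance (one of the two for $[\lor]$). A tableau is \emph{fair} if every branch that is never stopped is saturated.
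\end{dfn}

Keeping the pending rule instances of each branch in a queue yields a fair tableau. A proof of $\psi$ is a closed tableau for $\neg\psi$.

\begin{rem}
Unlike in \cite{nishimura}, the identity rules act on accessibility formulae. This is needed. The formula $\dia_1j\land @_j\dia_2p\to\dia_2@_jp$ is valid on decreasing frames. Its negation yields $(@_{i_0}\dia_1i)^*$, $@_i@_{a_0}j$ and $(@_j@_{a_0}\dia_2b)^*$, and the rule for decreasing frames applies only after the first of these is rewritten to $(@_{i_0}\dia_1j)^*$. The calculus $\mathbf{TAB}+\mathit{Dec}$, as printed in \cite{nishimura}, has no such step and does not prove this formula. We therefore prove completeness from the beginning.
\end{rem}

\begin{rem}
A loop check is necessary even for HdPL, both here and in the calculus of \cite{nishimura}. For $@_i(\dia_1p\land\square_1\dia_2@_i\dia_1p)$, every successor of $i$ generates a new row, and that row generates a new successor of $i$.
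\end{rem}

\subsection{Pre-models}

\begin{dfn}\label{defpre}
A \emph{pre-model} consists of a frame, a map $\nu$ sending each $N_k$ into $W_k$, and a set $L(w)\subseteq\Sigma$ for each cell, such that $\varphi\in L(\nu i_0,\nu a_0)$ and the following hold for all cells $w$ and all $n\in N_k$.
\begin{enumerate}[i)]
\item $L(w)$ does not contain both $p$ and $\neg p$. If $n\in L(w)$, then $w_k=\nu n$. If $\neg n\in L(w)$, then $w_k\ne\nu n$.
\item $L(w)$ contains both conjuncts of each of its conjunctions, and a disjunct of each of its disjunctions.
\item If $@_n\psi\in L(w)$, $w\equiv_kw'$ and $w'_k=\nu n$, then $\psi\in L(w')$.
\item If $\square_k\psi\in L(w)$ and $w\to_kw'$, then $\psi\in L(w')$.
\item If $A_k\psi\in L(w)$ and $w\equiv_kw'$, then $\psi,A_k\psi\in L(w')$.
\end{enumerate}
The points in the range of $\nu$ are \emph{named}. A formula $\dia_k\psi$ or $E_k\psi$ in $L(w)$ is a \emph{demand} at $w$. It is \emph{fulfilled} at $w$ if it has a \emph{witness}, that is, a cell $w'$ with $\psi\in L(w')$ and $w\to_kw'$ or $w\equiv_kw'$, respectively. A pre-model is \emph{full} if all demands are fulfilled.
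\end{dfn}

\begin{lem}\label{hintikka}
If there is a full pre-model on a $\D$-frame, then $\varphi$ is $\D$-satisfiable.
\end{lem}
\begin{proof}
Interpret names by $\nu$, and make $p$ true at $w$ iff $p\in L(w)$. By induction, every $\psi\in L(w)$ is true at $w$.
\end{proof}

Restricting a pre-model to sets of columns and rows that include the named ones gives a pre-model and preserves dependencies.

\begin{dfn}
A pre-model is \emph{$k$-layered} if each unnamed point of $W_k$ is assigned a \emph{parent} in $W_k$, so that
\begin{itemize}
\item following parents from any point leads to a named point in at most $d$ steps (the number of steps is the \emph{depth} of the point), and
\item whenever $w\to_kw'$, the point $w'_k$ is named or a child of $w_k$.
\end{itemize}
\end{dfn}

\subsection{Loop-Checking}

From here to the end of Section \ref{seccomp} we assume that $\D=\emptyset$ or some dimension is local for $\varphi$. We choose a \emph{short} dimension $s$ according to three cases.
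\begin{enumerate}[(a)]
\item If $\D=\emptyset$, then $s=2$.
\item If $\D\ne\emptyset$ and dimension 1 is local, then $s=1$.
\item If $\D\ne\emptyset$ and only dimension 2 is local, then $s=2$.
\end{enumerate}
The \emph{long} dimension is $\ell=3-s$. We write $\cell{u,v}$ for the cell with coordinates $u\in W_s$ and $v\in W_\ell$. When the unnamed points of $W_s$ have parents, we define $e(u,v)\subseteq N_s\cup\{\mathsf{par}\}$ by
\begin{align*}
n\in e(u,v)&\iff\cell{u,v}\to_s\cell{\nu n,v},\\
\mathsf{par}\in e(u,v)&\iff u\text{ has a parent }u'\text{ and }\cell{u',v}\to_s\cell{u,v}.
\end{align*}

Case (c) needs some bookkeeping for the dependencies. We use the rolling-up technique for conjunctive queries \cite{ht}. For a row $u$ of a 2-layered pre-model, let $K_u$ be the Kripke model on $(W_1,R_1)$ with the following atoms: $\top$; each $i\in N_1$, true at $\nu i$ only; and $\eta^+,\eta^-$ for $\eta\in N_2\cup\{\mathsf{par}\}$, true at $v$ iff $\eta\in e(u,v)$ and $\eta\notin e(u,v)$, respectively. Every 2-edge is recorded by $e$. Hence $(\Phi,x,x')\in\D$ fails iff some conjunction
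\begin{equation}\label{viol}
\Phi\land\eta^+(x)\land\eta^-(x')
\end{equation}
is satisfiable in some $K_u$.

Substitute variables or names from $N_1$ for the variables of (\ref{viol}). If the distinct $R_1$-atoms between the remaining variables form a forest when orientation is ignored (without loops or double edges), we call the existential closure an \emph{obstruction}. Each obstruction can be written as a modal formula built from atoms with $\land$, $\dia$, the converse diamond $\dia^-$ and the global diamond $E$. To do so, read each tree from a chosen root, use $\dia i$ and $\dia^-i$ for edges to and from names, and prefix $E$. Atoms without variables become $E(i\land\dia j)$ or $E(i\land\eta^\pm)$. Then take the conjunction. We identify obstructions with these formulae and let $\Pi$ be the set of their subformulae. For fixed $\D$, its size is polynomial in $|\varphi|$.

\begin{dfn}\label{defmark}
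A \emph{marking} of a 2-layered pre-model assigns sets $\tau(u,v)\subseteq\Pi$ to the cells so that the following hold.
\begin{enumerate}[i)]
\item $\tau(u,v)$ contains the atoms of $\Pi$ true at $v$ in $K_u$, and contains no obstruction.
\item If $\gamma\land\delta\in\Pi$ and $\gamma,\delta\in\tau(u,v)$, then $\gamma\land\delta\in\tau(u,v)$.
\item A formula $\dia\gamma$, $\dia^-\gamma$ or $E\gamma$ of $\Pi$ is in $\tau(u,v)$ whenever $\gamma\in\tau(u,v')$ for some $v'$ that is a successor of $v$, a predecessor of $v$, or any column, respectively.
\item Whether $E\gamma\in\tau(u,v)$ does not depend on $v$.
\end{enumerate}
\end{dfn}

On a $\D$-frame, truth in the models $K_u$ is a marking. Conversely, by induction on formulae, a marking contains all true members of $\Pi$. So no obstruction is true in a marked pre-model.

\begin{dfn}
A \emph{window} is a countable pre-model on a $\D$-frame, with parents for the unnamed points of $W_s$ and a colouring $\tau$ of the cells, subject to the following.
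\begin{itemize}
\item In case (a), every unnamed row has parent $\nu a_0$, and there is no condition on edges. In cases (b) and (c), the parents make the pre-model $s$-layered.
\item In cases (a) and (b), $\tau$ is constantly $\emptyset$. In case (c), $\tau$ is a marking.
\end{itemize}
\end{dfn}

A restriction of a window that keeps the named points and is closed under parents is again a window.

\begin{dfn}[twins]
In a window, put
\begin{align*}
\lambda_0(u,v)&=\bigl(L\cell{u,v},\ \nu^{-1}(u),\ \nu^{-1}(v),\ e(u,v),\ \tau(u,v)\bigr),\\
\kappa(u)&=\bigl(\lambda_0(u,\nu n)\bigr)_{n\in N_\ell},\\
\lambda(u,v)&=\bigl(\lambda_0(u,v),\kappa(u)\bigr).
\end{align*}
The \emph{profile} of a cell is defined by recursion from the deepest points:
\[
P(u,v)=\bigl(\lambda(u,v),\ \{P(u',v)\mid u'\text{ is a child of }u\}\bigr).
\]
Let $u_0,\dots,u_h=u$ be the chain of ancestors of $u$, with $u_0$ named. The \emph{address} of $\cell{u,v}$ is
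\[
\bigl((P(\nu n,v))_{n\in N_s},\ P(u_0,v),\dots,P(u_h,v)\bigr).
\]
Two cells, possibly of different windows, are \emph{twins} if they have the same address.
\end{dfn}

\begin{dfn}[loop check]
A set of windows is \emph{looped} if every demand at a cell of a member is fulfilled at some twin of that cell in some member. A window $H$ is looped if $\{H\}$ is.

A pre-model \emph{lies on} a branch $\Theta$ if its points are nominals on $\Theta$, each $\psi\in L(i,a)$ satisfies $@_i@_a\psi\in\Theta$, and the accessibility formula of each edge is in $\Theta$. A branch is \emph{looped} if a finite looped window lies on it. In a tableau \emph{with loop check}, a branch is also stopped as soon as it is looped.
\end{dfn}

Only finitely many windows lie on a finite branch, so the check is effective.

\begin{ex}
The infinite branch of \cite{nishimura} comes from $\dia_1p\land\square_1\dia_2q\land\square_2\dia_1r$ on product frames. A column $i_1$ witnesses $\dia_1p$. For $m\ge1$, a row $a_m$ witnesses $\dia_2q$ at $(i_m,a_0)$, and a column $i_{m+1}$ witnesses $\dia_1r$ at $(i_0,a_m)$. In the window on $i_0,\dots,i_3$ and $a_0,a_1,a_2$, the only unfulfilled demand is $\dia_2q$ at $(i_3,a_0)$. It is fulfilled at the twin $(i_2,a_0)$, so the branch is looped.
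\end{ex}

\section{Soundness}\label{secsound}

\begin{thm}[soundness]\label{sound}
If $\varphi$ is $\D$-satisfiable, then every tableau for $\varphi$, with or without loop check, has an open branch.
\end{thm}
\begin{proof}
Read accessibility formulae without their stars. The truth of a formula on a branch then does not depend on the cell of evaluation. Call a model \emph{faithful} to a finite branch if it makes all its formulae true. Since $i_0,a_0$ are fresh, some model on a $\D$-frame is faithful to the root.

Each rule preserves the existence of such a model, for at least one alternative in the case of $[\lor]$. For $[\dia_k]$ and $[E_k]$, reinterpret the fresh nominal as the coordinate of a witness. For $[\mathit{Id}_k]$, the first premise says that the two nominals denote the same point. For $[\Phi]$, use the dependency. The other rules follow from the truth conditions. We can thus follow a branch all of whose finite initial segments have faithful models. None of these segments is closed.
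\end{proof}

\section{Termination}\label{secterm}

We first read a full pre-model off a saturated branch, and then cut a finite looped window out of it.

\begin{lem}\label{branch}
On every open saturated branch $\Theta$ lies a full pre-model on a $\D$-frame that is $k$-layered for each local dimension $k$. In particular, a full window lies on $\Theta$.
\end{lem}
\begin{proof}
For $m\in\Nom_k$ and $n\in N_k$, write $m\triangleright n$ if $\Theta$ contains a cell formula with body $n$ and $k$-th index $m$. In that case $[\mathit{Id}_k]$ replaces any index $m$ by $n$. In particular, $m\triangleright n$ and $m\triangleright n'$ imply $n\triangleright n'$. Together with $[\mathit{Ref}_k]$, this makes $\triangleright$ an equivalence relation on $N_k$. Choose a name in each class. The \emph{urfather} $\hat m$ of a nominal $m$ on $\Theta$ is the chosen name in the class of $n$ if $m\triangleright n$ for some $n$, and is $m$ otherwise. Then $\Theta$ is closed under replacing an index by its urfather.

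Take the urfathers as points, put $\nu n=\hat n$, and read $L$ and the edges off $\Theta$. If $n\in L(w)$, then $w_k\triangleright n$, so $w_k=\hat n$. If $\neg n\in L(w)$ and $w_k=\hat n$, then $w_k\triangleright n$, and $[\mathit{Id}_k]$ would close $\Theta$. The other conditions of Definition \ref{defpre}, the dependencies and fullness follow from openness and saturation, after passing to urfathers in the conclusions of the rules.

Now do the following for each local $k$. An unnamed point of $W_k$ was introduced by $[\dia_k]$; call the $k$-th index of the premise its parent. Keep the named points, and the points that reach a named point through a chain of at most $d$ parents, all of which are points. Keep an edge $w\to_kw'$ between remaining cells only if $w'_k$ is named or a child of $w_k$. Keep $\psi$ in $L(w)$ only if
\begin{equation}\label{trim}
\md_k(\psi)+\dep(w_k)\le d.
\end{equation}

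The root formula survives. Deleting points or $R_1$-edges cannot violate a dependency, and 2-edges are deleted in all columns alike. A remaining demand $\dia_k\psi$ at $w$ has $\dep(w_k)<d$. The urfather of the nominal introduced for it is named or a child of $w_k$, so this point and its edge are kept. Finally, each of the conditions ii)--v) and each demand leads from a formula to a subformula. The depth of coordinate $k$ increases only along a $k$-edge, and then by one while $\md_k$ decreases by one. Hence (\ref{trim}) is preserved, and we still have a full pre-model.

To obtain a window, reassign the parents of the rows in case (a), and use truth as the marking in case (c).
\end{proof}

\begin{lem}\label{select}
Every full window has a finite looped restriction. For fixed $\D$, its size is bounded by a tower of exponentials of height $O(|\varphi|)$.
\end{lem}
\begin{proof}
The function $\lambda$ has at most $M=2^{\mathrm{poly}(|\varphi|)}$ possible values. Since depths are at most $d$, the numbers of possible profiles and addresses have a common bound $K$, a tower of height $d+O(1)$ above $M$.

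For each address that occurs, choose one cell with this address and a witness for each of its demands. Let $Z\subseteq W_\ell$ consist of the named points and the long coordinates of all these cells. Let $U\subseteq W_s$ consist of the named points, the short coordinates of these cells, and their ancestors. For $h=0,\dots,d-1$ in turn, enlarge $U$ as follows: for each $u\in U$ of depth $h$, each $v\in Z$ and each profile $P(u',v)$ of a child $u'$ of $u$, add one child with that profile. Each round multiplies $|U|$ by at most $1+K|Z|$, which gives the size bound.

In the restriction to $U$ and $Z$, the values of $\lambda$ are unchanged. So are the profiles, by induction from depth $d$ down to depth $0$, and hence the addresses. Thus every cell has a chosen twin, all of whose demands are fulfilled in the restriction.
\end{proof}

\begin{thm}[termination]\label{term}
Suppose that $\D=\emptyset$ or some dimension is local for $\varphi$. Every fair tableau with loop check for $\varphi$ is finite, and its open branches are looped.
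\end{thm}
\begin{proof}
Suppose that a branch is never stopped. Then it is open and, by fairness, saturated. By Lemmas \ref{branch} and \ref{select}, a finite looped window lies on it. This window involves finitely many formulae, so it lies on a finite initial segment, where the branch would have been stopped. Hence every branch is stopped after finitely many steps. By K\"onig's lemma the tableau is finite.
\end{proof}

\section{Completeness}\label{seccomp}

Let $\mathcal H$ be a non-empty looped set of windows. We build a model from copies of its members, laid over a common short dimension.

Fix $H_0\in\mathcal H$. Let $T$ be the forest of all sequences
\[
(u_0,(u_1,m_1),\dots,(u_h,m_h)),
\]
where $u_0$ is a named point of the short dimension of $H_0$, each $u_{j+1}$ is a child of $u_j$, and $m_j\in\mathbb N$. The children of a sequence are its one-step extensions. Let $\pi$ send the sequence to $u_h$. For $n\in N_s$, let $t_n$ be the root $(\nu n)$.

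\begin{dfn}
An \emph{unfolding} of $H\in\mathcal H$ is a map $f$ from $T$ to the short dimension of $H$ such that, for every $t\in T$,
\begin{enumerate}[i)]
\item $f$ maps the children of $t$ onto the children of $f(t)$, with infinite fibres, and
\item $\kappa(f(t))=\kappa(\pi(t))$.
\end{enumerate}
For a point $v$ of the long dimension of $H$, the \emph{line} $\rho_{f,v}$ is the function $t\mapsto\lambda(f(t),v)$ on $T$.
\end{dfn}

The map $\pi$ is an unfolding. Since $\kappa$ records names, $f(t)=\nu n$ holds iff $t=t_n$. It follows by induction on depth that unfoldings are surjective.

\begin{lem}[twin lemma]\label{twin}
Let $f$ be an unfolding, and let $\cell{f(t),v}$ have a twin $\cell{u',v'}$ in $H'\in\mathcal H$. Then some unfolding $g$ of $H'$ satisfies $g(t)=u'$ and $\rho_{g,v'}=\rho_{f,v}$.
\end{lem}
\begin{proof}
We define $g$ from the roots downwards, maintaining
\begin{equation}\label{inv}
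P(g(z),v')=P(f(z),v),
\end{equation}
and sending the chain of ancestors of $t$ to that of $u'$. The latter requirement is compatible with (\ref{inv}) because the addresses agree.

Send $t_n$ to the point of $H'$ named by $n$. The first components of the addresses agree, and profiles record names. So this is well defined and satisfies (\ref{inv}).

Suppose that $g(z)$ is defined. By (\ref{inv}), the children of $f(z)$ at $v$ and the children of $g(z)$ at $v'$ have the same set of profiles. For each profile in this set, $f$ sends infinitely many children of $z$ to points with that profile. Map these children onto the countably many children of $g(z)$ with that profile, with infinite fibres. At most one value is prescribed, and we can respect it.

By (\ref{inv}), $\lambda(g(z),v')=\lambda(f(z),v)$ for all $z$. This gives both condition ii) and the equality of lines.
\end{proof}

\begin{lem}[model existence]\label{exist}
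If there is a non-empty looped set of windows, then $\varphi$ is $\D$-satisfiable.
\end{lem}
\begin{proof}
Define $H^*$ with short dimension $T$ and with the set of all lines as its long dimension. Put $\nu^*n=t_n$ for $n\in N_s$ and $\nu^*n=\rho_{\pi,\nu n}$ for $n\in N_\ell$. Let $L^*\cell{t,\rho}$ and $\tau^*(t,\rho)$ be the corresponding components of $\rho(t)$. The edges are the following, for all unfoldings $f$ of members of $\mathcal H$:
\begin{align*}
\cell{t,\rho_{f,v}}&\to_\ell\cell{t,\rho_{f,v'}}&&\text{if }\cell{f(t),v}\to_\ell\cell{f(t),v'},\\
\cell{t,\rho_{f,v}}&\to_s\cell{t',\rho_{f,v}}&&\text{if }\cell{f(t),v}\to_s\cell{f(t'),v}.
\end{align*}
In cases (b) and (c), the second clause is used only when $t'$ is a root or a child of $t$. We note two facts.
\begin{enumerate}[(F1)]
\item For $n\in N_\ell$, we have $\rho_{f,v}=\nu^*n$ iff $v=\nu n$. Indeed, $\lambda(f(t),\nu n)$ is determined by $\kappa(f(t))=\kappa(\pi(t))$, and $\lambda$ records the names of $v$.
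\item In cases (b) and (c), the ``if'' of the second clause is an ``iff'' for every $f,v$ and every permitted $t'$. Indeed, its right-hand side can be read from the $e$-components of the line at $t$ and $t'$, so it does not depend on how the line is represented.
\end{enumerate}

\emph{$H^*$ is based on a frame.} We must check that the 1-edges do not depend on the row. If $\ell=1$, this is clear from the first clause. If $s=1$, then $e(u,v)=e(u,\nu a_0)$ is recorded in $\kappa(u)$. So all lines have the same $e$-components, and (F2) applies.

\emph{$H^*$ is a pre-model.} The cell $\cell{t,\rho_{f,v}}$ has the same label as $\cell{f(t),v}$, and by (F1) its coordinates have the same names. This gives the condition on $\varphi$ and conditions i)--iii) of Definition \ref{defpre}. Condition iv) holds because every edge comes from an edge of a window, and v) is immediate for $k=s$. For $k=\ell$, the formula $A_\ell\psi$ is in $L\cell{f(t),v}$ iff it is in $L\cell{f(t),\nu n}$, for any $n\in N_\ell$. The latter is recorded in $\kappa(\pi(t))$. So if $A_\ell\psi$ belongs to $L^*\cell{t,\rho}$ for one line $\rho$, then it does for all, and $\psi$ accompanies it.

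\emph{$H^*$ is full.} Consider a demand at $\cell{t,\rho}$. Since $\mathcal H$ is looped, Lemma \ref{twin} lets us write $\rho=\rho_{g,v}$ so that the demand is fulfilled at $\cell{g(t),v}$. A witness $\cell{g(t),v'}$ in the long dimension gives the witness $\cell{t,\rho_{g,v'}}$. A witness $\cell{u',v}$ in the short dimension gives $\cell{t',\rho}$, where $g(t')=u'$. In cases (b) and (c) such a demand is a $\dia_s$-formula, so $u'$ is named or a child of $g(t)$, and we can take $t'$ to be a root or a child of $t$.

By Lemma \ref{hintikka}, it remains to secure the dependencies. In case (a) there are none.

\emph{Case (b).} By (F2), every unfolding $f$ is a homomorphism for $R_1$. Take $(\Phi,x,x')\in\D$ and an assignment in $T$ that satisfies $\Phi$ and sends $x,x'$ to $t,t'$. Composing it with $f$ gives $R_2(f(t))\subseteq R_2(f(t'))$. As this holds for every $f$, each 2-edge of $H^*$ in column $t$ is also present in column $t'$.

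\emph{Case (c).} Here $H^*$ is 2-layered, and $\tau^*$ is a marking. Indeed, by (F1) and (F2), the atoms true at $\cell{t,\rho_{f,v}}$ are those true at $\cell{f(t),v}$. The conditions on $\land$, $\dia$, $\dia^-$ and obstructions concern single cells or edges, so they are inherited. The $E$-formulae in $\tau^*(t,\rho)$ are recorded in $\kappa(\pi(t))$. This gives condition iv) of Definition \ref{defmark}, and hence the condition on $E$ in iii). So no obstruction is true in $H^*$.

We now unravel the columns. The columns of $H^{**}$ are the $R_1$-paths $\rho_0\cdots\rho_h$ of $H^*$, with $h\ge0$, in which $\rho_1,\dots,\rho_h$ are unnamed. A name $i$ denotes the one-element path $\nu^*i$. A path is related to its one-step extensions, and to the named successors of its last element. It inherits its labels and its relation $R_2$ from its last element. The map to the last element is a surjective bounded morphism, under which each named column has exactly one preimage. So $H^{**}$ is a full 2-layered pre-model.

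Suppose that a dependency fails in $H^{**}$. Then some assignment satisfies a conjunction (\ref{viol}) in some $K_t$. Replace the variables with named values by names, and identify variables with equal values. The edges between unnamed columns of $H^{**}$ form a forest, so the result is an obstruction. Passing to last elements shows that it is true in $H^*$, a contradiction.
\end{proof}

\begin{thm}[main theorem]\label{main}
Let $\D$ be a finite set of dependencies and $\varphi$ a formula. Suppose that $\D=\emptyset$ or that at least one dimension is local for $\varphi$. Then every fair tableau with loop check for $\varphi$ is finite, and it is closed iff $\varphi$ is not $\D$-satisfiable.
\end{thm}
\begin{proof}
The tableau is finite by Theorem \ref{term}. If it is closed, then $\varphi$ is not $\D$-satisfiable by Theorem \ref{sound}. Otherwise it has a looped branch by Theorem \ref{term}, and Lemma \ref{exist} applies.
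\end{proof}

Infinite models cannot be avoided in general. The formula
\[
A_1\bigl(\dia_1\top\land\dia_2(\neg q\land\square_1q\land A_1(q\to\square_1q))\bigr)
\]
forces $R_1$ to be serial and acyclic. It holds on the product of $(\mathbb N,\mathrm{succ})$ and $(\mathbb N,\mathbb N^2)$ when $q$ is true at $(x,y)$ iff $x>y$. For the language of HPL and HdPL, however, finitely many copies suffice, as is known for $\mathbf K\times\mathbf K$ (see \cite{gkwz}).

\begin{prop}[finite model property]\label{fmp}
If both dimensions are local for $\varphi$ and $\varphi$ is $\D$-satisfiable, then it is satisfiable on a finite $\D$-frame.
\end{prop}
\begin{proof}
We are in case (a) or (b). By Theorem \ref{sound} and Lemma \ref{branch}, there is a full window that is also $\ell$-layered. Recolour it by $\tau(u,v)=\dep(v)$; the proofs above did not use that $\tau$ is constant. Lemma \ref{select} gives a finite looped restriction $H$, in which twins have long coordinates of equal depth. Let $B$ be the size of its short dimension.

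Build $T$ from $H$ with indices $m_j<B^{d+1}$. Define \emph{$m$-unfoldings} by requiring fibres of size at least $m$ in place of infinite ones. The proof of Lemma \ref{twin} turns an $mB$-unfolding into an $m$-unfolding, since it distributes at least $mB$ children over at most $B$ points. Build $H^*$ from all 1-unfoldings. It is finite and, as before, a pre-model on a $\D$-frame.

Keep only the lines that can be written as $\rho_{f,v}$ with $f$ a $B^{d+1-\dep(v)}$-unfolding. These include the named lines, via $\pi$. For a demand on such a line, with $\dep(v)=h$, the twin lemma gives a $B^{d-h}$-unfolding $g$ under which the demand is fulfilled. The witness lies on the same line, or on a line $\rho_{g,v'}$ with $v'$ named or of depth $h+1$. All these lines are kept, so the restriction is full.
\end{proof}

\section{Complexity and Undecidability}\label{seccx}

\subsection{Upper Bounds}

\begin{thm}\label{upper}
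\begin{enumerate}[i)]
\item For each fixed $\D$, the $\D$-satisfiability of formulae with a local dimension is decidable in time bounded by a tower of exponentials of linear height.
\item For $\D=\emptyset$, satisfiability is in \textsc{NExpTime} if dimension 1 is local.
\item For $\D=\emptyset$, satisfiability of arbitrary formulae is in \textsc{2ExpTime}.
\end{enumerate}
\end{thm}
\begin{proof}
A non-empty looped set implies satisfiability by Lemma \ref{exist}. Conversely, if $\varphi$ is satisfiable, then a fair tableau without loop check has an open saturated branch, so Lemma \ref{branch} gives a full window $H$. For i), it therefore suffices to search for a looped window within the bound of Lemma \ref{select}.

In ii) and iii) we are in case (a). There the address of $\cell{u,v}$ is determined by $\lambda(u,v)$ and the set $\Lambda(v)$ of all values of $\lambda$ in column $v$. Recall that $\lambda$ has at most $M=2^{\mathrm{poly}(|\varphi|)}$ values.

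ii) Here $H$ is 1-layered. Select the named columns. For each selected column $v$ and each value in $\Lambda(v)$, choose one cell of $v$ with this value and a witness for each of its demands, and select the columns of the witnesses. New columns are children of $v$, so at most $|N_1|(1+M|\Sigma|)^d$ columns are selected. Keep the named rows and the rows of the chosen cells and witnesses. This restriction preserves each $\Lambda(v)$, so it is looped. It has exponential size, and can be guessed and verified in exponential time.

iii) Consider all windows with at most $|N_1|+2$ columns and at most $M^2+2$ rows. Up to isomorphism there are doubly exponentially many. Repeatedly delete any window with a demand that is not fulfilled at a twin in a remaining window. This computes the largest looped subset in doubly exponential time. We show that it is non-empty if $\varphi$ is satisfiable.

For cells $w,w'$ of $H$ in columns $v,v'$, let $H_{w,w'}$ be a restriction with the following points. Its columns are $v$, $v'$ and the named ones. Its rows are those of $w,w'$ and one row $u$ for each pair $(\lambda(u,v),\lambda(u,v'))$ that occurs; these include the named rows. The set $\Lambda$ is preserved for $v$ and $v'$. It is preserved for the named columns too, because $\lambda(u,v)$ determines $\lambda(u,\nu i)$. So all addresses are as in $H$. A demand at $w$ with witness $w'$ in $H$ is fulfilled in $H_{w,w'}$. Hence the windows $H_{w,w'}$ form a looped set.
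\end{proof}

\subsection{Lower Bounds for HdPL}

In a $k$-dimensional d-product frame, the relation $R_j(x_1,\dots,x_{j-1})$ on $W_j$ may depend on all earlier coordinates. The language of $k$-dimensional HdPL has nominals, satisfaction operators and $\dia_j,\square_j$ for each dimension. The next lemma shows that it can simulate the existential operators. Formulae built from variables, Boolean connectives and $E_1,\dots,E_k$ are the formulae of the product logic $\mathbf{S5}^k$.

\begin{lem}\label{sim}
\begin{enumerate}[i)]
\item For fixed $k$, satisfiability in $\mathbf{S5}^k$ reduces in polynomial time to satisfiability in $k$-dimensional HdPL.
\item Satisfiability of two-dimensional formulae built from variables, Boolean connectives, $\dia_1$, $E_1$ and $E_2$ reduces in polynomial time to satisfiability in HdPL with $E_1$.
\end{enumerate}
\end{lem}
\begin{proof}
i) Take a nominal $n_j$ for each dimension. Define prefixes of operators by letting $U_0$ be empty and
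\[
U_j=U_{j-1}\,@_{n_j}\square_j\,U_{j-1}.
\]
In a model, let $D_j$ be the set of all $R_j(x_1,\dots,x_{j-1})$-successors of $n_j^V$ with $x_1\in D_1,\dots,x_{j-1}\in D_{j-1}$. By induction, $U_j$ quantifies the first $j$ coordinates universally over $D_1\times\dots\times D_j$ and leaves the others fixed. Indeed, $U_{j-1}@_{n_j}\square_j$ lets coordinate $j$ range over $D_j$, and the second $U_{j-1}$ chooses the earlier coordinates afresh.

Take a fresh variable $q_\chi$ for each subformula $\chi=E_j\psi$ of the given formula $\varphi$. Let $(\cdot)^\circ$ fix the variables, commute with the Boolean connectives, and send $\chi$ to $@_{n_j}q_\chi$. Consider
\[
\neg U_k\neg\varphi^\circ\ \land\bigwedge_{\chi=E_j\psi}U_k\bigl((\psi^\circ\to\chi^\circ)\land(\chi^\circ\to @_{n_j}\dia_j\psi^\circ)\bigr).
\]
A model of $\varphi$ satisfies this formula if all relations are made universal and $q_\chi$ is interpreted as $\chi$.

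Conversely, take a model of the formula and let $D=D_1\times\dots\times D_k$. The truth of $\chi^\circ$ does not depend on coordinate $j$, and $@_{n_j}\dia_j$ leads from $D$ into $D$. So $\chi^\circ$ holds at $w\in D$ iff $\psi^\circ$ holds at some $w'\in D$ with $w'\equiv_jw$. By induction, the translation of each subformula is true at $w\in D$ iff the subformula is true at $w$ in the model restricted to $D$. By the first conjunct, that model satisfies $\varphi$.

ii) Use the same proof with $k=2$, $U_1=A_1$ and $D_1=W_1$. Replace only the subformulae $E_2\psi$, let $(\cdot)^\circ$ commute with $\dia_1$ and $E_1$, and leave $R_1$ unchanged.
\end{proof}

\begin{thm}
Satisfiability in HdPL, with or without $E_2$, is \textsc{NExpTime}-complete. After $E_1$ is added it is \textsc{2ExpTime}-complete. Satisfiability in three-dimensional HdPL is undecidable, even without existential operators.
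\end{thm}
\begin{proof}
The upper bounds are in Theorem \ref{upper}. Satisfiability is \textsc{NExpTime}-hard for $\mathbf{S5}^2$ \cite{marx} and undecidable for $\mathbf{S5}^3$ \cite{maddux}. By Lemma \ref{sim}, it remains to show that the fragment in part ii) of that lemma is \textsc{2ExpTime}-hard. A corresponding bound is known for description logics \cite{alt}; we include a reduction for our syntax.

By \cite{cks}, some \textsc{2ExpTime}-hard language is accepted by an alternating Turing machine that always halts and stays within $2^m$ tape positions, with $m$ polynomial in the input length. We regard accepting states as universal and rejecting states as existential, both without transitions. Columns will be configurations and rows will be tape positions. We use $m$-bit vectors $\bar p$ (position) and $\bar h$ (head), and variables $\mathit{st}_q$ (state), $c_\sigma$ (content) and $o_\sigma$ (symbol just written). Let $\chi$ be the conjunction of the following.
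\begin{enumerate}[i)]
\item $z\leftrightarrow A_1z$ for the bits $z$ of $\bar p$, and $z\leftrightarrow A_2z$ for the bits of $\bar h$ and all $\mathit{st}_q$ and $o_\sigma$.
\item Exactly one $\mathit{st}_q$ holds, exactly one $c_\sigma$ holds, and $E_2(\bar p=\bar h)$.
\item $\bar p\ne\bar h\land c_\sigma\to\square_1c_\sigma$ and $\bar p=\bar h\to\square_1(o_\sigma\to c_\sigma)$, for all $\sigma$.
\item For all $q,\sigma$, the formula $\bar p=\bar h\land\mathit{st}_q\land c_\sigma$ implies the conjunction (if $q$ is universal) or disjunction (if $q$ is existential) of
\[
\dia_1(\mathit{st}_{q'}\land o_{\sigma'}\land\bar h=\bar p+\epsilon)
\]
over the transitions $(q',\sigma',\epsilon)$ from $(q,\sigma)$, where $\epsilon=\pm1$.
\end{enumerate}
Let $\mathit{init}$ say that the state is initial, $\bar h=0$, and the content is that of the initial tape at position $\bar p$. Then $A_2\mathit{init}\land A_1A_2\chi$ has polynomial size.

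An accepting computation tree, with the tape positions as rows, gives a model. Conversely, say that a column of a model \emph{represents} a configuration if state and head agree with it and every row holds the symbol at its position. Some column represents the initial configuration. In a column that represents a configuration, ii) provides a row at the head. By i) and iii), the successor columns provided by iv) at that row represent the corresponding successor configurations. By induction on the remaining length of the computation, every reachable configuration that is represented leads to acceptance.
\end{proof}

\subsection{Lower Bounds under Restrictions on Frames}

\begin{thm}
Over each of the classes of product, decreasing and increasing frames, satisfiability is nonelementary even without existential operators. It is undecidable if both $E_1$ and $E_2$ are allowed.
\end{thm}
\begin{proof}
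Satisfiability in $\mathbf K\times\mathbf K$, that is, of formulae built from variables, Boolean connectives, $\dia_1$ and $\dia_2$ over product frames, is nonelementary \cite{gjl}. We reduce it to all three classes with a spy point \cite{bs}. Given $\varphi$, let $\varphi'$ result from recursively replacing $\dia_1\psi$ by $\dia_1(\neg i\land\psi')$, and consider
\[
i\land\dia_1(\neg i\land\varphi')\land\bigwedge_{h=1}^{\md_1(\varphi)+1}\square_1^h\dia_1i.
\]
Given a product model of $\varphi$, add a column named $i$ that is related to and from all columns. This gives a model of the displayed formula on a product frame, which is both decreasing and increasing. Conversely, suppose that the formula holds on a decreasing or increasing frame. Every column within $\md_1(\varphi)+1$ steps of $i^V$ lies on a cycle through $i^V$, so all these columns carry the same relation $R_2$. Restricting to them and deleting $i^V$ gives a product model of $\varphi$.

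With both operators, undecidability is known for product frames \cite{gkwz}, and the usual tiling argument extends to the other two classes. For a finite set of Wang tiles, take a variable $p_\sigma$ for each tile $\sigma$. Let $\chi$ say that exactly one $p_\sigma$ holds, that $\dia_1\top\land\dia_2\top$ holds, and that all $\to_1$-successors carry a tile matching on the right and all $\to_2$-successors a tile matching on top. A tiling of $\mathbb N^2$ gives a product model of $A_1A_2\chi$.

Conversely, take a model of $A_1A_2\chi$ and any $m$, and choose an $R_1$-path $x_0,\dots,x_m$. Choose a path $y_0,\dots,y_m$ in $R_2(x_m)$ if the frame is decreasing, and in $R_2(x_0)$ if it is increasing. This path lies in every $R_2(x_j)$, so the cells $(x_j,y_h)$ tile a square. By compactness $\mathbb N^2$ can be tiled. Whether a set of tiles admits such a tiling is undecidable \cite{berger}.
\end{proof}

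\section{Conclusions and Future Work}

A loop check based on twins turns internalized tableaux into decision procedures for HPL, for HdPL, and for every class of frames given by finitely many dependencies. An existential operator may be added in one dimension, and for HdPL in both. Two questions remain.

\subsection{How Early Does a Loop Appear?}

Lemma \ref{select} bounds the size of a looped window, but not the stage at which it appears on a branch. The upper bounds of Section \ref{seccx} come from searching for windows directly. We do not know whether some fair tableau strategy attains them.

\subsection{Two Existential Operators}

With both $E_1$ and $E_2$, satisfiability is decidable for $\D=\emptyset$ and undecidable for the three standard dependencies. It would be interesting to determine exactly which finite sets $\D$ give a decidable logic in this language.

\end{document}
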